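# Small Gradient Noise without Convex Losses: The Critical Dimension Is Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $G^\star$ regret bound of Gao, He and Udell yields the rate $O(\sigma/\sqrt T+1/T)$ for smooth stochastic optimization, where $\sigma$ is the gradient noise at the optimum. It requires every loss to be convex, whereas the small-loss rate that it refines only requires a convex mean. We ask how much a small $\sigma$ helps when only the mean is convex. The answer depends on the dimension $n$. For $n\ge6$ the minimax error is $\Theta(1/\sqrt T)$ even if $\sigma=0$, and the same holds up to logarithms for $n=5$. For $n\le4$, small noise gives a polynomial speedup. Up to factors $T^{o(1)}$, and unless $\sigma$ is very small, the minimax error is $\sigma/\sqrt T$, $\sigma^{5/8}/\sqrt T$ and $\sigma^{1/3}/\sqrt T$ in dimensions one, two and three. In dimension four we place the exponent between $3/40$ and $1/6$.

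## 1 Introduction

Stochastic convex optimization asks for an approximate minimizer of a convex function $f(x)=\mathbb E[f(x,\xi)]$ on $\mathbb R^n$, given i.i.d. losses $\ell_t=f(\cdot,\xi^t)$. Suppose that each loss is $1$-smooth and that $f$ has a minimizer $x^\star$ in the unit ball. The noise at $x^\star$ is commonly measured in one of two ways:
$$\sigma_f^\star=\mathbb E[f(x^\star,\xi)-\inf f(\cdot,\xi)],\qquad \sigma_g^\star=\big(\mathbb E\|\nabla f(x^\star,\xi)\|^2\big)^{1/2}.$$
The small-loss ($L^\star$) bound [14] gives error $O(1/T+\sqrt{\sigma_f^\star/T})$. Gao, He and Udell [7] bound the regret against $x$ by $O(1+\sqrt{G_T(x)})$, where $G_T(x)=\sum_{t\le T}\|\nabla\ell_t(x)\|^2$. Their $G^\star$ bound gives error $O(1/T+\sigma_g^\star/\sqrt T)$, which is sharper because $(\sigma_g^\star)^2\le2\sigma_f^\star$.

The two rates use convexity differently. Smoothness alone implies
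$$\mathbb E\|\nabla f(x,\xi)\|^2\le2\big(f(x)-f(x^\star)+\sigma_f^\star\big),$$
so stochastic gradient descent (SGD) attains the first rate whenever the mean is convex. The proof of the second rate uses convexity of each loss. This leaves a question: *when only the mean is convex, does small gradient noise at the optimum still help?*

**Contributions.** We show that it gives a polynomial speedup if and only if $n\le4$ (Table 1).

- For $n\ge6$, no algorithm improves on the order $1/\sqrt T$, even if every loss is stationary at $x^\star$. The algorithm may see function values and reuse samples, so the bound covers variance reduction. It holds up to logarithms for $n=5$.
- For $n\le4$, the error improves by a power of the noise. We determine this power for $n\le3$. In particular, the $G^\star$ rate already fails in the plane.
- In dimension six with zero noise, accuracy $\delta$ can require $\Omega(\delta^{-2})$ gradient evaluations, although $\tilde O(\delta^{-1})$ samples suffice.

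**Table 1.** Minimax error when $\sigma_g^\star\le\sigma\le1$, up to factors $T^{o(1)}$. The entries for $n\le4$ assume $\sigma\ge T^{-1/\max\{n,2\}}$.

| $n$ | $1$ | $2$ | $3$ | $4$ | $\ge5$ |
|---|---|---|---|---|---|
| $\sqrt T\times$ error | $\sigma$ | $\sigma^{5/8}$ | $\sigma^{1/3}$ | between $\sigma^{1/6}$ and $\sigma^{3/40}$ | $1$ |

### 1.1 Related literature

**Noise at the optimum.** For convex losses, Woodworth and Srebro [15] show that $1/T+\sigma_g^\star/\sqrt T$ is the optimal rate, and [7] attains it without knowing $\sigma_g^\star$. Sakaue [13] relaxes the other assumption, proving small-loss regret bounds for losses that are convex but not smooth.

**Nonconvex losses with a convex mean.** This model is standard in variance reduction [2]. Fast rates are known when all losses share a *minimizer* [8]. Mishkin [10] distinguishes that condition from sharing a *stationary point*, which is the case $\sigma_g^\star=0$, and [3] remarks that smoothness alone does not support the usual proof. The best previous upper bound we know for our class is $O(1/\sqrt T)$, which also holds under the weaker Blum–Gladyshev condition [1]. We are not aware of earlier work on the role of a fixed dimension in this model.

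**Techniques.** Hiding information in caps of a convex body is an idea we take from Feldman [6]. Our upper bound uses the Bayesian information argument of [12, 4], and a packing argument adapted from Dudley [5].

### 1.2 Notations

We write $\mathbb B$ for the closed Euclidean unit ball. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute, except that they may depend on $\varepsilon$ in results that involve $\varepsilon$. Throughout, $T\ge2$ and $\sigma\in[0,1]$.

## 2 Small gradient noise without convex losses

This section defines the minimax error and bounds it from both sides. Let $\mathcal F_n(\sigma)$ be the class of loss distributions satisfying the following assumptions.

- **A1:** Each $f(\cdot,\xi):\mathbb R^n\to\mathbb R$ is $1$-smooth, and the mean $f$ is finite and convex.
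- **A2:** $f$ has a minimizer $x^\star\in\mathbb B$ with $\mathbb E\|\nabla f(x^\star,\xi)\|^2\le\sigma^2$.

**Definition 2.1.** A *query* chooses a point $x\in\mathbb R^n$ and a sample index $i$, new or old, and returns $f(x,\xi^i)$ and $\nabla f(x,\xi^i)$. The minimax error is
$$\mathcal R_n(T,\sigma)=\inf\ \sup_{\mathcal F_n(\sigma)}\mathbb E[f(\hat x)-f(x^\star)],$$
where the infimum is over randomized algorithms that make $T$ adaptive queries and return $\hat x\in\mathbb R^n$.

With smoothness $L$ and radius $D$, the error is $LD^2\,\mathcal R_n(T,\sigma/(LD))$. Projected SGD gives $\mathcal R_n(T,\sigma)\le3/\sqrt T$, since stochastic gradients have second moment at most $9$ on $\mathbb B$.

### 2.1 Lower bounds

**Theorem 2.1.** *For every $n\ge6$ we have $\mathcal R_n(T,0)\ge c/\sqrt T$. Moreover, $\mathcal R_5(T,0)\ge c/(\sqrt T\log^9T)$.*

A heuristic count explains the threshold. Suppose the noise vanishes on a large subset of a curved hypersurface, so that it has size $d$ at depth $d$. A convex function can be changed at depth $d$ within a cap of width $\sqrt d$, and there are $d^{-(n-1)/2}$ such caps. Finding a slope change of size $\gamma$ in an unknown cap then costs $d^{\,2-(n-1)/2}/\gamma^2$ queries. Approaching the low-noise set pays off only when $n<5$. The proof uses a Cantor set to hide the minimizer at all depths at once.

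Below dimension five, we make the instance harder by adding a narrow cone around the minimizer.

**Theorem 2.2.** *Let $(\beta_2,\beta_3,\beta_4)=(\frac58,\frac13,\frac16)$. For $2\le n\le4$, $\varepsilon>0$ and $\sigma\ge T^{-1/2}$,*
$$\mathcal R_n(T,\sigma)\ge c\,\sigma^{\beta_n+\varepsilon}/\sqrt T.$$

*Remark 1.* For $n=1$, the classical two-point argument gives $c\sigma/\sqrt T$. Take the losses $\frac\gamma2(x\mp1)^2+\xi x$ with $\xi\sim\mathcal N(0,\sigma^2)$ and $\gamma=\sigma/(2\sqrt T)$.

*Remark 2.* The lower bounds persist if the minimizer must be unique. Replace each loss by $\frac12\|x-x^\star\|^2$ with probability $\delta$, and let $\delta\to0$.

### 2.2 Upper bounds

**Theorem 2.3.** *Let $(\alpha_1,\dots,\alpha_4)=(1,\frac58,\frac13,\frac3{40})$. For $n\le4$ and $\varepsilon>0$,*
$$\mathcal R_n(T,\sigma)\le C\,T^{-1/2+\varepsilon}\big(\sigma+T^{-1/\max\{n,2\}}\big)^{\alpha_n}.$$
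*The bound is attained with one gradient per sample and no function values.*

The algorithm first locates the points where the noise is small. This set contains an approximation of $x^\star$, but it need not be convex. The following inequality shows that queries near it are nevertheless informative until a good point is known.

**Lemma 2.1.** *Let $n\le4$, $s\in(0,1]$ and $V,\varepsilon>0$. Let $\mu$ be a finitely supported probability measure on $\mathbb B$. For each $u$ in its support, let $f_u$ be convex and differentiable with $\min f_u=f_u(u)=0$. Put $\bar f=\mathbb E_{u\sim\mu}f_u$. Suppose that*
$$\mathbb E_{u\sim\mu}\|\nabla f_u(x)-\nabla\bar f(x)\|^2\le V^2d^2$$
*whenever $d\in[s,1]$ and $\operatorname{dist}(x,\operatorname{supp}\mu)\le d$. Then $\min_{2\mathbb B}\bar f\le CVs^{\alpha_n-\varepsilon}$.*

We apply the lemma to the posterior of the minimizer and then invoke the minimax theorem. Theorem 2.3 therefore bounds the number of queries and makes no claim about running time.

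## 3 Implications

### 3.1 $G^\star$ regret

Write $\rho_T(x)=\sum_{t\le T}[\ell_t(x^t)-\ell_t(x)]$ for the regret. For convex losses, $G_T(x^\star)=0$ gives $\rho_T(x^\star)=O(1)$ [7]. A convex mean does not suffice for this conclusion.

**Corollary 3.1.** *Let $n\ge6$. Consider a learner that, after each round, makes at most $q$ queries to the losses drawn so far. There are i.i.d. $1$-smooth losses with a convex mean such that $G_T(x^\star)=0$ almost surely and $\mathbb E\rho_T(x^\star)\ge c\sqrt{T/q}$.*

### 3.2 Samples versus gradient evaluations

If the losses are known entirely, using $G_T$ as a penalty restores the $G^\star$ rate in every fixed dimension, up to logarithms. The estimator is a gradient version of variance penalization [9].

**Proposition 3.1.** *Assume A1 and A2, and let $\Lambda=n\log T$. Let $\hat x$ minimize*
$$\Phi(x)=\Big\|\sum_{t\le T}\nabla\ell_t(x)\Big\|+\sqrt{\Lambda G_T(x)}$$
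*over a $1/T$-net of $\mathbb B$ with at most $(3T)^n$ points. Then $\mathbb E[f(\hat x)-f(x^\star)]\le C(\sigma\sqrt{\Lambda/T}+\Lambda/T)$.*

For $n=6$ and $\sigma=0$, accuracy $\delta$ thus takes $\tilde O(1/\delta)$ samples but $\Theta(1/\delta^2)$ queries.

## 4 Conclusion

When only the mean loss is convex, small gradient noise at the optimum gives a polynomial speedup exactly in dimensions up to four. We have not determined the exponent for $n=4$, the logarithmic factor for $n=5$, or the exact rate for $2\le n\le4$ when $\sigma<T^{-1/n}$. Finding an efficient algorithm that attains Theorem 2.3 is also open.

# Appendix

## A Proof of results in Section 2.1

### A.1 Auxiliary construction

Fix $k\le\min\{5,n-1\}$, $\kappa\in(0,\frac1{20}]$ and $J\ge1$. All functions below depend only on $y=(x_1,\dots,x_k)$ and $x_{k+1}$, and we ignore the other coordinates. Define
$$h(x)=\sqrt{1+\|y\|^2}-1-x_{k+1},\qquad H(a)=\max_{0\le p\le1}\big(pa-\tfrac12p^2\big).$$

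**The Cantor tree.** The root is the cube $[-\frac18,\frac18]^k$. To obtain the children of a cube, split it into $2^k$ equal open cubes $B^+$. Then shrink each one about its center by the factor $1-\kappa$, giving a closed cube $B$. Continue for $J$ levels. Level-$j$ cubes have side $r^j/4$, where $r=(1-\kappa)/2$. We write $B'$ for the parent of $B$ and $B_1$ for its level-one ancestor.

For $B$ at level $j$, choose a smooth $\chi_B:\mathbb R^k\to[0,1]$ that equals $1$ on $B$ and has compact support in $B^+$, with $\|\nabla^i\chi_B\|\le C(\kappa r^j)^{-i}$ for $i=1,2$. For a small absolute constant $c_0$, put
$$b_j=c_0\kappa^2r^{2j},\qquad w_{\rm root}=b_0,\qquad w_B=w_{B'}-(b_{j-1}-b_j)\chi_B .$$
The derivatives of $\chi_B$ vanish outside $B^+\setminus B$. These sets are pairwise disjoint and avoid all leaves. Hence the following properties hold with $M=32$ and $\theta_j=0$.

- **W1:** $w_B\ge b_j$, with equality on $B$, and $w_B=b_0$ outside $B_1^+$.
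- **W2:** $w_B$ is $1$-Lipschitz and $C/b_j$-smooth, and $\nabla^2w_B\succeq-\frac13I$ almost everywhere.
- **W3:** Every point has a neighborhood on which $w_B=w_{B'}$ for all but $M$ nodes $B$ of level $j$.
- **W4:** $\|\nabla w_B-\nabla w_{B'}\|\le\theta_j$ on every leaf.

We will also extend this tree by further levels of nested sets. An extension must keep $b_j$ decreasing, give all nodes of a level equally many children, and satisfy W1–W4 for some $M\ge32$ and $\theta_j\ge0$.

**Lemma A.1.** *Consider the Cantor tree or an extension. Let $N_j$ be the number of level-$j$ nodes and let $b$ be the last $b_j$. For a small absolute constant $c_1$, with $j\ge1$ and $b/0=\infty$, put*
$$a_j=\frac{c_1}{Mj^2}\min\Big\{b_j,\frac b{\theta_j}\Big\},\qquad \gamma=\frac1{10}\min\Big\{\min_ja_j,\ \Big(TM\sum_j\frac1{N_ja_j^2}\Big)^{-1/2}\Big\}.$$
*Then $\mathcal R_n(T,b)\ge c\kappa^4\gamma$. For the Cantor tree with $4^{kJ}\ge T$, also $\mathcal R_n(T,0)\ge c\kappa^4\gamma$.*

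*Proof.* **Step 1: convex functions.** For a non-root node $B$, let $\tau$ be the sign of $x_1$ on $B_1$. Put $F(x)=b_0H(\kappa/16-\tau x_1)$. Then $F=0$ for $y\in B_1$, and $F\le b_0/32$ over the root cube. Also $F\ge b_0\kappa^2/512$ when $\tau x_1\le0$. Define
$$f_B=\max_{0\le p\le1}\Big\{(1-p)F+p\Big(h+\frac{3-p}2w_B\Big)\Big\}.$$
Over the root cube $\nabla^2_{yy}h\succeq\frac12I$, and elsewhere $w_B$ is constant. By W2, each function in the maximum is convex. So $f_B$ is convex and $f_B\ge F\ge0$.

The maximizer $p$ is $\frac32+(h-F)/w_B$ clipped to $[0,1]$. Where it is not clipped, $|h-F|\le\frac32w_B$. It follows that $p$ is $C/b_j$-Lipschitz. Since
$$\nabla f_B=(1-p)\nabla F+p\nabla h+\tfrac12p(3-p)\nabla w_B,$$
the function $f_B$ is $C/b_j$-smooth.

Let $Z$ be the set of points with $h=0$ and $y$ in some leaf. At such a point, either $y\in B_1$ and $F=0$, or $w_B=b_0\ge32F$. In both cases $p=1$ nearby, so $f_B=h+w_B$ nearby.

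Set $f_{\rm root}=h$ and $\phi_B=f_B-f_{B'}$. Then $\phi_B$ is $C/b_j$-smooth and $\|\nabla\phi_B\|\le\theta_j$ on $Z$. Near any point, at most $M$ of the level-$j$ functions $\phi_B$ are nonzero. For $j\ge2$ this is W3, and level one has at most $32$ nodes.

**Step 2: losses.** Fix a leaf $A$. Let the coefficients $\xi_B\in\{\pm a_j\}$ be independent, with mean $\gamma$ if $B$ lies on the path to $A$ and mean $0$ otherwise. Put
$$f(x,\xi)=\gamma h(x)+\sum_B\xi_B\phi_B(x).$$
The mean telescopes to $\gamma f_A$. The smoothness constant is at most $\gamma+C\sum_jMa_j/b_j\le Cc_1$. On $Z$, the gradient norm is at most $2\gamma+\sum_jMa_j\theta_j\le Cc_1b$.

Take any $x^\star$ with $y^\star\in A$ and $h(x^\star)=-2b$. There $p=0$ and $F=0$, so $x^\star$ minimizes $f_A$. It lies in $\mathbb B$ and within $2b$ of $Z$, so $\|\nabla f(x^\star,\xi)\|\le Cc_1b$. For small $c_1$ the instance belongs to $\mathcal F_n(b)$.

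**Step 3: information.** Strengthen the oracle so that the query $(x,i)$ reveals $\xi^i_B$ for every $\phi_B$ that does not vanish near $x$. It reveals at most $M$ coefficients per level. Let $P_A$ be the law of the run, and let $P_0$ be its law when all coefficients have mean zero.

A newly revealed coefficient on the path to $A$ contributes $-\frac12\log(1-\gamma^2/a_j^2)\le\gamma^2/a_j^2$ to $\mathrm{KL}(P_0\|P_A)$. Other coefficients contribute nothing. For a uniformly random leaf, the chain rule gives
$$\mathbb E_A\mathrm{KL}(P_0\|P_A)\le\gamma^2\sum_j\frac{TM}{N_ja_j^2}\le\frac1{100}.$$
By Pinsker's inequality, the average total variation distance is at most $\frac1{10}$. Under $P_0$ the output is independent of the uniform sign $\tau$, so $\tau\hat x_1\le0$ with probability at least $\frac12$. This event keeps probability at least $\frac25$ under the true law. On it, the error is at least $\gamma b_0\kappa^2/512$.

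**Step 4: removing the noise at $x^\star$.** For the Cantor tree, draw $y^\star$ uniformly from $A$. Let $\chi$ be a smooth bump supported in the open unit ball and equal to $1$ near the origin. Replace each loss by
$$f(x,\xi)-\chi\big((x-x^\star)/b\big)\,\langle\nabla f(x^\star,\xi),x-x^\star\rangle .$$
The correction has mean zero and is $Cc_1$-smooth. The new loss is stationary at $x^\star$, so the instance belongs to $\mathcal F_n(0)$.

The leaves have total volume $4^{-k}(1-\kappa)^{kJ}$. Under $P_0$ the queries are independent of $x^\star$. One of them therefore comes within $b$ of $x^\star$ with probability at most
$$CTb^k(1-\kappa)^{-kJ}\le Cc_0T4^{-kJ}\le\tfrac1{10}.$$
By Step 3, with probability at least $\frac3{10}$ the run on the original losses avoids this ball and has $\tau\hat x_1\le0$. On that event, the run on the new losses is identical. ∎

### A.2 Proof of Theorem 2.1

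Apply Lemma A.1 to the Cantor tree, with the least $J$ such that $4^{kJ}\ge T$.

For $n\ge6$, take $k=5$ and $\kappa=\frac1{20}$. Then $N_ja_j^2\ge c(32r^4)^j/j^4$ and $32r^4>1.6$, so $\sum_j1/(N_ja_j^2)\le C$. Also $\min_ja_j\ge c\,5^{-J}\ge c/\sqrt T$. Hence $\gamma\ge c/\sqrt T$.

For $n=5$, take $k=4$ and $\kappa=1/(20J)$, so that $(1-\kappa)^J\ge0.95$. Then $N_j=16^j$ and $a_j\ge c\,4^{-j}J^{-4}\ge cT^{-1/4}J^{-4}$. The sum is at most $CJ^9$, which gives $\kappa^4\gamma\ge cJ^{-8.5}/\sqrt T$. ∎

### A.3 Proof of Theorem 2.2

Let $k=n-1$. Put $\theta=\sigma^{1/4}$ if $k=1$, and $\theta=\sigma^{1/3}$ otherwise. Start from the Cantor tree with the least $J\ge1$ such that $2^{-J}\le\theta$, and with $\kappa=1/(20J)$. We add $m$ levels, where $m$ depends only on $\varepsilon$.

**The extension.** Let $\delta_0$ be one twentieth of the side of a level-$J$ cube. Put
$$K=(\theta^2/\sigma)^{1/m},\qquad \delta_i=\delta_0K^{-i},\qquad b_{J+i}=b_J(2K)^{-i}.$$
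Nodes of level $J+i$ are balls of radius $\delta_i$. The children of a level-$J$ cube are $\Theta(K^k)$ disjoint balls inside its concentric ball of radius $\delta_0$. The children of a ball are $\Theta(K^k)$ disjoint balls inside it.

Let $B$ lie at level $J+i$ below the cube $A$, and let $v_1,\dots,v_i$ be the centers of the balls on its path. Define
$$q_l(y)=b_{J+l}\Big(\frac{\|y-v_l\|}{\delta_l}-2\Big),\qquad S_l(p,q)=q+2b_{J+l}H\Big(\frac{p-q+b_{J+l}}{2b_{J+l}}\Big).$$
The function $S_l$ is a smoothed maximum. It is convex, and its partial derivatives are nonnegative and sum to one. It exceeds $\max\{p,q\}$ by an amount in $[0,b_{J+l}/4]$, and equals it when $|p-q|\ge b_{J+l}$. Set
$$V_B=S_1\big(q_1,S_2(q_2,\dots,S_i(q_i,b_{J+i})\dots)\big),$$
and let $w_B=V_B-b_JH(V_B/b_J-\frac12)$ on $A$ and $w_B=w_A$ elsewhere.

**W1.** On $A$, the weight $w_B$ is a nondecreasing function of $V_B$. It equals $V_B$ when $V_B\le b_J/2$ and equals $b_J$ when $V_B\ge3b_J/2$. Near the boundary of $A$ we have $V_B\ge q_1\ge3b_J/2$, so the two pieces agree. Everywhere $V_B\ge b_{J+i}$. On the $l$-th ball $q_l\le-b_{J+l}$, so $S_l$ returns its second argument. Thus $w_B=b_{J+i}$ on $B$.

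**W2 and W4.** The function $V_B$ is convex, with slope at most $b_J/(2\delta_0)\le\theta/2$. So W4 holds with $\theta_{J+i}=\theta$. On $A$ we have $\nabla^2w_B\succeq-(b_J/\delta_0^2)I\succeq-\frac13I$. Each $q_l$ is inactive within $\delta_l$ of its vertex, so layer $l$ adds at most $C/b_{J+l}$ to the smoothness constant. These terms sum to $C/b_{J+i}$.

**W3.** For $i=1$, the change is confined to the interior of $A$. For $i\ge2$, put $R=\|y-v_{i-1}\|/\delta_{i-1}$ and $b'=b_{J+i-1}$. Slopes halve at each level, so
$$q_{i-1}=b'(R-2),\qquad S_i(q_i,b_{J+i})\le b'(R+2)/2 .$$
For $R\ge8$, layer $i-1$ therefore returns $q_{i-1}$ in both $V_B$ and $V_{B'}$. The parent balls are disjoint, so W3 holds with $M=CK^k$.

**The rate.** We have $b=b_{J+m}\le\sigma$. Write $\approx$ and $\lesssim$ for relations up to factors $C_m\sigma^{-C/m}$, with $C$ absolute. Then $b\approx\sigma$ and $M\approx\kappa\approx1$. The levels satisfy
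$$N_j=2^{kj},\quad a_j\approx4^{-j}\quad(j\le J),\qquad N_{J+i}\approx\delta_i^{-k},\quad a_{J+i}\approx\min\{\theta\delta_i,\sigma/\theta\},$$
where $\sigma/\theta\lesssim\delta_i\lesssim\theta$. Hence $\min_ja_j\gtrsim\sigma\ge T^{-1/2}$ and
$$\sum_j\frac1{N_ja_j^2}\lesssim\max\{\theta^{k-4},\ \sigma^{k-2}\theta^{-k},\ \theta^{k+2}\sigma^{-2}\}=\sigma^{-2\beta_n}.$$
Lemma A.1 gives $\mathcal R_n(T,\sigma)\gtrsim\sigma^{\beta_n}/\sqrt T$. Taking $m$ large completes the proof. ∎

## B Proof of results in Section 2.2

Throughout this section, $k=n-1\le3$.

### B.1 Auxiliary results

Attach a unit vector $\nu_z$ to each point $z$ of a finite subset of $\mathbb B$, and fix $\rho\in(0,\frac14]$. Say that $z$ *cuts* $u$ if $\langle\nu_z,z-u\rangle\le-\rho\|z-u\|$. Say that $u$ is *close* to $z$ if
$$\|z-u\|\le5\rho,\qquad\|\nu_z-\nu_u\|\le5\rho,\qquad\langle\nu_z,z-u\rangle\le13\rho^2 .$$
In either case,
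$$\langle\nu_z,z-u\rangle+\rho\|z-u\|\le18\rho^2. \tag{1}$$

**Lemma B.1.** *For any probability measure on this set, there is a point $z$ such that the points cut by $z$ or close to $z$ have mass at least $c\rho^k$.*

*Proof.* Join two distinct points if one cuts the other or is close to it. The first two conditions for closeness imply the third in at least one order, because $\langle\nu_z-\nu_u,z-u\rangle\le25\rho^2$.

Let $S$ be an independent set of this graph. Distinct $z,u\in S$ satisfy $\|z-u\|>5\rho$ or $\|\nu_z-\nu_u\|>5\rho$, and neither cuts the other. Therefore
$$\|(z+\nu_z)-(u+\nu_u)\|^2\ge\|z-u\|^2-4\rho\|z-u\|+\|\nu_z-\nu_u\|^2>4\rho^2 .$$
Also $\langle\nu_z,z+\nu_z-u\rangle\ge1-2\rho$ for all $z,u\in S$. So the distance from $z+\nu_z$ to $\operatorname{conv}S$ lies in $[1-2\rho,1]$.

The balls of radius $\rho$ about the points $z+\nu_z$ are thus disjoint and lie in a shell of width $4\rho$ around a convex subset of $3\mathbb B$. Surface area is monotone under inclusion of convex sets, so the shell has volume at most $C\rho$. Hence $|S|\le C\rho^{-k}$.

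By the Motzkin–Straus theorem [11], two i.i.d. vertices of a graph with independence number $N$ are equal or adjacent with probability at least $1/N$. Symmetry and averaging over $z$ finish the proof. ∎

### B.2 Proof of Lemma 2.1

We may assume that $\varepsilon<\frac1{20}$. We may also assume that $s$ is below a threshold $s_0(\varepsilon)$, since otherwise the hypothesis holds with $(s_0,V/s_0)$ in place of $(s,V)$. By scaling, let $V=1$.

For $z\in\operatorname{supp}\mu$ and $d\in[s,1]$, let $x_z(d)$ minimize $\bar f$ over $z+d\mathbb B$, and put $\Gamma_z(d)=\|\nabla\bar f(x_z(d))\|$. We omit $d$ when it is clear. Convexity gives
$$\bar f(x_z)\le\mathbb E\langle\nabla f_u(x_z),x_z-u\rangle\le3(\Gamma_z+d).$$
So it suffices to find $z$ and $d$ with $\Gamma_z(d)+d\le Cs^{\alpha_n-\varepsilon}$.

If $\Gamma_z>0$, then $x_z=z-d\nu_z$, where $\nu_z=\nabla\bar f(x_z)/\Gamma_z$. For $d<d'$, the gradient inequality at the two minimizers gives
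$$\Gamma_z(d')(d'-d)\le\bar f(x_z(d))-\bar f(x_z(d'))\le\Gamma_z(d)(d'-d). \tag{2}$$
Define $e_u(z)$ by $\nabla f_u(x_z)=\Gamma_z(\nu_z+e_u(z))$, so that $\mathbb E_u\|e_u(z)\|^2\le d^2/\Gamma_z^2$. If $\|e_u(z)\|\le\theta\le\frac12$, then
$$0\le\frac{f_u(x_z)}{\Gamma_z}\le\langle\nu_z+e_u(z),x_z-u\rangle\le\langle\nu_z,z-u\rangle+\theta\|z-u\|-\frac d2. \tag{3}$$

**Case $n=1$.** Let $z$ be a median of $\mu$, take $d=s$, and suppose $\Gamma_z>0$. At least half of the mass satisfies $\nu_z(z-u)\le0$. By (3), these points have $|e_u(z)|>\frac12$. Hence $\Gamma_z\le3s$.

**A first bound for $2\le n\le4$.** Take $d=s$ and $\rho^2=s/40$. Apply Lemma B.1 to any set of mass at least $\frac14$ on which $\Gamma_z>0$. It yields a point $z$ of that set and mass $c\rho^k$ of points $u$ satisfying (1). By (3), they all have $\|e_u(z)\|>\rho$, so $c\rho^{k+2}\le s^2/\Gamma_z^2$. Consequently
$$\mu\{z:\Gamma_z(s)>Cs^{-1/4}\}<\tfrac14. \tag{4}$$

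**Case $n=4$.** Let $s\le d\le d'/2\le\frac12$, and let $Q,Q'\in[s,1/s]$ satisfy
$$d^4Q\le s^\varepsilon(Q'd')^5,\qquad d'Q^3\le s^\varepsilon Q'^{\,7}. \tag{5}$$
We claim that the points with $\Gamma_z(d)\le Q$ and $\Gamma_z(d')\ge Q'$ have mass less than $\frac14$.

Suppose not. By (2), there is $\Gamma\in[Q',Q]$ such that $\Gamma_z(d)\in(\Gamma/2,\Gamma]$ on a subset of these points of mass at least $c/\log(1/s)$. Apply Lemma B.1 to that subset with $\rho^2=Q'd'/(100\Gamma)$. We obtain $z$ and a set of points $u$ satisfying (1), of mass $p\ge c\rho^3/\log(1/s)$.

Put $x=x_z(d)$, $x'=x_z(d')$ and $W_u=f_u-\bar f$. Integrating along the segment from $x$ to $x'$ gives $\mathbb E|W_u(x)-W_u(x')|^2\le4d'^{\,4}$. By Chebyshev's inequality, some $u$ in our set satisfies
$$\|e_u(z)\|\le\frac{4d}{\Gamma\sqrt p}\le\rho,\qquad|W_u(x)-W_u(x')|\le\frac{4d'^{\,2}}{\sqrt p}\le\frac{Q'd'}4 .$$
The last inequality in each chain follows from (5) and $\Gamma\le Q$ when $s$ is small. Now (1) and (3) give $f_u(x)\le18\Gamma\rho^2=0.18\,Q'd'$. But (2) gives $f_u(x)\ge f_u(x)-f_u(x')\ge Q'd'/4$. This contradiction proves the claim.

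Apply the claim twice, with
$$(d,Q,d',Q')=(s,\ Cs^{-1/4},\ s^{3/4},\ s^{-\varepsilon})\quad\text{and}\quad(s^{3/4},\ s^{-\varepsilon},\ s^{21/40},\ s^{3/40-\varepsilon}).$$
Both choices satisfy (5). Together with (4), they exclude mass less than $\frac34$. Any remaining $z$ has $\Gamma_z(s^{21/40})<s^{3/40-\varepsilon}$, as required.

**Cases $n=2,3$.** Take $d=s$ and $\rho=s^{k/(2k+2)}$, so that $s^{\alpha_n}=s\rho^{-1-k/2}$. Suppose for a contradiction that $\Gamma_z>s^{\alpha_n-\varepsilon}$ for every $z$. Then
$$\mathbb E_{u\sim\mu}\|e_u(z)\|^2\le s^{2\varepsilon}\rho^{k+2}\quad\text{for every }z. \tag{6}$$

*Step 1: a set with nearly constant gradient direction.* By (4), $\Gamma_z$ varies by a factor of at most $2$ on some set of mass at least $c/\log(1/s)$. Apply Lemma B.1 to that set, obtaining $z_0$. By (3) and (6), the points cut by $z_0$ have mass at most $s^{2\varepsilon}\rho^k$. So the points of that set close to $z_0$ form a set $Z_1$ with $\mu(Z_1)\ge c\rho^k/\log(1/s)$.

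Put $\nu_0=\nu_{z_0}$ and let $P$ be the projection onto $\nu_0^\perp$. Write $y_z=Pz$ and $t_z=\langle\nu_0,z\rangle$.

*Step 2: a disc on which the mass is spread.* Among closed discs $\Delta\subset\nu_0^\perp$ of radius $r\in[s,5\rho]$, choose one that maximizes
$$\mu\{z\in Z_1:y_z\in\Delta\}\big/r^{k-1+\varepsilon}.$$
Let $\pi$ be $\mu$ conditioned on the set in the numerator. Comparison with the disc of radius $5\rho$ about $y_{z_0}$ shows that this set has mass at least $cs^\varepsilon\rho r^{k-1}/\log(1/s)$. By maximality, a disc of radius $\lambda r\in[s,r]$ carries $\pi$-mass at most $\lambda^{k-1+\varepsilon}$.

Put $\theta=(s/r)^{k/(k+2)}\in[\rho/3,1]$. For $k=1,2$ we have $\rho^{k+1}r^{1-k}\le9\theta^2$. So (6) gives, for every $z$,
$$\mathbb E_{u\sim\pi}\|e_u(z)\|^2\le\delta\theta^2,\qquad\delta=Cs^\varepsilon\log(1/s). \tag{7}$$

*Step 3: tangential slopes are small.* We find a set $Z_2$ with $\pi(Z_2)\ge\frac12$ such that
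$$z,u\in Z_2,\quad\|e_u(z)\|\le\tfrac14\quad\Longrightarrow\quad\|Pg\|\le C\theta,\qquad g:=\nu_z+e_u(z). \tag{8}$$
Fix a small constant $\lambda=\lambda(\varepsilon)$. If $\lambda r<s$, then $\theta\ge\sqrt\lambda$ and (8) is trivial. So assume $\lambda r\ge s$, which gives $\theta\le\lambda^{1/3}\le\frac1{32}$.

Take a $\lambda/4$-net $\{a_i\}$ of the unit sphere of $\nu_0^\perp$, with $O(\lambda^{1-k})$ elements. Let $m_i$ be the largest number such that $\pi\{v:\langle a_i,y_v\rangle\ge m_i\}\ge\lambda^k$. Put
$$K=\{y\in\Delta:\langle a_i,y\rangle\le m_i\text{ for all }i\}.$$
The mass outside $K$ is $O(\lambda)$. The $\lambda r$-neighborhood of the boundary of the convex set $K$ is covered by $O(\lambda^{1-k})$ discs of radius $\lambda r$, so its mass is $O(\lambda^\varepsilon)$. Call the remaining points *deep*. They have mass at least $\frac34$ for small $\lambda$. For a deep point $z$ and any unit vector $a\in\nu_0^\perp$, the nearest $a_i$ shows that
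$$\pi\{v:\langle a,y_v-y_z\rangle\ge\lambda r/2\}\ge\lambda^k. \tag{9}$$

Let $Z_2$ consist of the deep points $u$ with $\pi\{v:\|e_u(v)\|>\theta\}\le\sqrt\delta$. By (7) and Markov's inequality, $\pi(Z_2)\ge\frac34-\sqrt\delta\ge\frac12$.

Take $z,u$ as in (8) with $Pg\ne0$, and let $a=Pg/\|Pg\|$. For small $s$ we have $3\sqrt\delta<\lambda^k$. So the set in (9) contains a point $v$ with
$$\|e_u(v)\|\le\theta,\qquad\|e_z(v)\|\le\theta,\qquad\|e_v(z)\|\le\theta .$$
Apply (3) to the pair $z,v$ in both orders. Since $\nu_z$ and $\nu_v$ are within $5\rho\le15\theta$ of $\nu_0$, this gives $|t_z-t_v|\le16\theta\|z-v\|$. Hence $|t_z-t_v|\le64\theta r$. Also $s\|\nu_v-\nu_z\|\le30\theta r$. So $x_v-x_z$ is within $C\theta r$ of $y_v-y_z$. Monotonicity of $\nabla f_u$ now gives
$$\langle g,x_v-x_z\rangle\le\frac{\Gamma_v}{\Gamma_z}\langle\nu_v+e_u(v),x_v-x_z\rangle\le C\theta r .$$
Thus $\|Pg\|\lambda r/2\le\langle g,y_v-y_z\rangle\le C\theta r$, which proves (8).

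*Step 4: the contradiction.* Let $z,u\in Z_2$ satisfy $t_z\le t_u$ and $\|y_z-y_u\|\le cs/\theta$, with $c$ small. If $\|e_u(z)\|\le\frac14$, then $\langle g,\nu_0\rangle>0$, and (8) gives
$$0\le\langle g,x_z-u\rangle=\langle Pg,y_z-y_u\rangle+\langle g,\nu_0\rangle(t_z-t_u)-s\langle g,\nu_z\rangle\le Ccs-\tfrac34s<0 .$$
So all such pairs have $\|e_u(z)\|>\frac14$. The disc $\Delta$ splits into $C(r\theta/s)^k=C\theta^{-2}$ cells of diameter $cs/\theta$. By Cauchy–Schwarz and symmetry, such pairs have $\pi\otimes\pi$-probability at least $c\theta^2$. This contradicts (7) for small $s$. ∎

### B.3 Proof of Theorem 2.3

Let $s$ be the least integer power of two that is at least $\max\{\sigma,(C\log^2T/T)^{1/\max\{n,2\}}\}$. We may assume $s\le1$, since otherwise $T$ is bounded. Note that $s\ge T^{-1/2}$. Every query below uses a fresh sample.

**Locating the low-noise set.** For each $R\in\{s,2s,\dots,1\}$, take an $R$-net $\mathcal N_R$ of $\mathbb B$ with $O(R^{-n})$ points. At each $v\in\mathcal N_R$, draw $\lceil C(R/s)^2\log T\rceil$ gradients. Say that $v$ *passes* if at most a fraction $s^2/(2R^2)$ of them have norm above $4R$. This takes at most $Cs^{-\max\{n,2\}}\log^2T\le T/2$ queries.

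Let $p_R(v)=\mathbb P(\|\nabla f(v,\xi)\|>4R)$. By Chernoff's bound, with probability at least $1-1/T$, all points with $p_R(v)\le s^2/(4R^2)$ pass and all points with $p_R(v)\ge s^2/R^2$ fail. Assume this event. Its complement costs $O(1/T)$, because our output will lie in $2\mathbb B$.

Let $Z$ contain those $z\in\mathcal N_s$ that, for every $R$, are within $R$ of a passing point of $\mathcal N_R$. By A1, A2 and Chebyshev's inequality, every $v\in\mathcal N_R$ within $2R$ of $x^\star$ passes. For $z\in Z$, we have $\mathbb P(\|\nabla f(z,\xi)\|>5R)\le s^2/R^2$ at each scale. If $\|\nabla f(z,\xi)\|>10$, then it is at most $2\|\nabla f(x^\star,\xi)\|$. Summing over scales gives
$$\operatorname{dist}(x^\star,Z)\le s,\qquad\mathbb E\|\nabla f(z,\xi)\|^2\le Cs^2\log T\quad(z\in Z). \tag{10}$$
It remains to handle, for each fixed $Z$, the instances in $\mathcal F_n(\sigma)$ that satisfy (10).

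**Reduction to a prior.** Let $\mathcal G$ be the union of $1/T$-nets of $\mathbb B$ and $2\mathbb B$, with $\log|\mathcal G|\le C\log T$. Restrict queries and outputs to $\mathcal G$. Replace an observed gradient by $0$ if its norm exceeds $T$, and otherwise round it to a finite $1/T$-net. The resulting response has bias $O(1/T)$.

There are now finitely many deterministic strategies, and the error is bounded. By the minimax theorem, it suffices to find a good strategy for each finitely supported prior on instances.

Let $U$ be a nearest point of $\mathcal G\cap\mathbb B$ to $x^\star$. In each remaining round $t$, query the point whose response has the largest mutual information with $U$ under the current posterior. Call this information $I_t$. The chain rule gives $\sum_t\mathbb EI_t\le\log|\mathcal G|$.

**Bounding the posterior error.** Fix a history. Let $\mu$ be the posterior law of $U$, and let $\tilde f_u$ be the posterior mean of $f$ given $U=u$. It is convex and $1$-smooth, with $\|\nabla\tilde f_u(u)\|\le1/T$. Put
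$$f_u(x)=\tilde f_u(x)-\tilde f_u(u)-\langle\nabla\tilde f_u(u),x-u\rangle .$$
The posterior expected error of $x\in2\mathbb B$ is at most $\bar f(x)+C/T$.

Let $x$ be within $d\in[s,1]$ of $\operatorname{supp}\mu$. Its nearest point in $\mathcal G$ is within $4d$ of $Z$. By (10) and A1, the response $q$ there has second moment at most $Cd^2\log T$ under every instance. Let $P_u$ be the law of $q$ given $U=u$, and let $\bar P$ be the mixture. By Cauchy–Schwarz, and since $\sum_q(\sqrt{P_u(q)}-\sqrt{\bar P(q)})^2\le\mathrm{KL}(P_u\|\bar P)$,
$$\|\mathbb E_{P_u}q-\mathbb E_{\bar P}q\|^2\le2\big(\mathbb E_{P_u}\|q\|^2+\mathbb E_{\bar P}\|q\|^2\big)\,\mathrm{KL}(P_u\|\bar P).$$
The average of the divergence over $u$ is at most $I_t$. Moreover, $\|\nabla f_u(x)-\mathbb E_{P_u}q\|\le C/T\le Cd/\sqrt T$. So Lemma 2.1 applies with $V^2=C(I_t\log T+1/T)$. Some point of $\mathcal G$ therefore has posterior expected error at most
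$$Cs^{\alpha_n-\varepsilon}\sqrt{I_t\log T+1/T}+C/T .$$

At the end, output the point of $\mathcal G$ with the least posterior expected error. In expectation it is no worse than the point available in any earlier round. Averaging over rounds and using Jensen's inequality bounds its error by $Cs^{\alpha_n-\varepsilon}\log T/\sqrt T$. Substituting $s$ and using $s^{-\varepsilon}\le T^{\varepsilon/2}$ completes the proof. ∎

## C Proof of results in Section 3

### C.1 Proof of Corollary 3.1

The average decision $\bar x$ is computed from at most $qT$ queries. Since $x^t$ is independent of $\ell_t$, convexity of $f$ gives $\mathbb E\rho_T(x^\star)\ge T\,\mathbb E[f(\bar x)-f(x^\star)]$. Apply Theorem 2.1. ∎

### C.2 Proof of Proposition 3.1

For a net point $x$, the variables $X_t=\langle\nabla\ell_t(x)-\nabla\ell_t(x^\star),x-x^\star\rangle$ are i.i.d. in $[-4,4]$, with mean at least $f(x)-f(x^\star)$. The empirical Bernstein inequality [9] states that, with probability at least $1-\delta$,
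$$T\,\mathbb EX_1\le\sum_tX_t+C\sqrt{\log(2/\delta)\sum_tX_t^2}+C\log(2/\delta).$$
Take a union bound over the net. With probability at least $1-1/T$, every net point satisfies
$$T\big(f(x)-f(x^\star)\big)\le C\big(\Phi(x)+\Phi(x^\star)+\Lambda\big).$$
The function $\Phi$ is $(T+\sqrt{\Lambda T})$-Lipschitz, so $\Phi(\hat x)\le\Phi(x^\star)+C\Lambda$. The vectors $\nabla\ell_t(x^\star)$ have mean zero, so $\mathbb E\Phi(x^\star)\le C\sigma\sqrt{\Lambda T}$. On the exceptional event the error is at most $2$. Taking expectations completes the proof. ∎
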